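# NAIVE MEAN FIELD FROM A BLIND SEED: THE CONDITIONAL LAW AT EVERY MATRIX REUSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Naive mean-field inference in the spiked Wigner model is a damped hyperbolic-tangent iteration with no memory correction. Its coordinate law has been computed at the first matrix reuse, and general theory continues that law over a bounded or slowly growing horizon. For a blind seed the continuation predicts zero overlap forever. We prove a law that holds at all times simultaneously, with polynomially small error. A blind run follows the deterministic law of a slightly aligned seed, whose overlap is $\Xi_n/\sqrt n$ for one explicit, asymptotically Gaussian variable $\Xi_n$. The result covers every spike $\beta>1$ at all supercritical gains below $1/2$. Under a step-size condition it also covers gains $\lambda\ge1/2$ with $\beta\ge C\lambda\log(4\lambda)$, where the signal must emerge from a nonlinear spin-glass relaxation. As consequences we locate the recovery time to within $O_P(1)$ steps and give the residual spectra in closed form at every update.

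## 1 INTRODUCTION

An iteration that multiplies by the same random matrix at each step is usually described by an *effective process*: a scalar recursion whose law matches the empirical law of the coordinates. With an Onsager correction this process is Gaussian (Bayati & Montanari, 2011). Without one it carries a correlation kernel and a response kernel (Sompolinsky & Zippelius, 1981; Celentano et al., 2020). In both cases the dimension tends to infinity before the time does. An uninformative seed then has limiting overlap zero at every step, although the finite system may find the signal after order $\log n$ steps.

We treat this problem for damped naive mean field on a spiked Wigner matrix. Anonymous (2026, Theorem 3) gives the coordinate law of that iteration at the first reuse, and Proposition 2 there gives its residual spectra after one update. Later reuses and symmetry breaking are left open. General theory already handles any fixed number of reuses (Fact 1 below), but it does not reach symmetry breaking. Above gain $1/2$ there is a further obstacle: the uninformative point is unstable even without a spike (Ghorbani et al., 2019), so the iteration is fully nonlinear long before the signal is visible.

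Table 1: Descriptions of the iteration and their horizons. Regimes (L), (H) and (A) are defined in Section 2.

| Description | Horizon | Scope | What it gives |
|---|---|---|---|
| Anonymous (2026) | first reuse | all parameters | coordinate law; first-update spectra |
| general theory (Fact 1) | fixed | all parameters | coordinate law |
| Theorem 1 | all $t\ge0$ | (L), (H); blind seeds included | coordinate law through recovery |
| Theorem 1 | all $t\ge0$ | (A); Bayes gain included | coordinate law, aligned seeds |
| Theorem 2 | as in Theorem 1 | as in Theorem 1 | unsigned and signed spectra |

**The question.** We ask how much finite-size information must be added to the effective process for it to stay correct forever. In the regimes we treat, one scalar suffices, and it enters only through the initial condition.

**Contributions.**

1. **The law for all time (Section 3).** Theorem 1 has error $n^{-c}$ uniformly over all tuples of times. Corollary 1 gives the time and sign of recovery and shows that a random correction is necessary.
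2. **Control without contraction (Section 4).** A nearly stationary state with small overlap must have many unsaturated coordinates (Proposition 1). They amplify the signal exponentially faster than the noise matrix amplifies any perturbation (Proposition 2).
3. **Spectra at every update (Section 5).** The unsigned and signed residual measures are explicit polynomial multiples of the semicircle law (Theorem 2).

**Related work.** *Uncorrected dynamics*: fixed-horizon laws are due to Celentano et al. (2020), Han (2025) and Dandi et al. (2026), among others. The bounds of Han (2025) and Reeves (2025) allow growing horizons. Their errors increase at least exponentially in time, and they stop before symmetry breaking.

*Random initialization*: Li et al. (2023) analyze randomly initialized AMP for this model, and Chen et al. (2026b) do so for phase retrieval. The closest work is Chen et al. (2026a), who follow the overlap and norm of soft-spherical Langevin dynamics for polynomially many steps. Given the norm, that update is linear in the noise eigenbasis, which ours is not. Li et al. (2023) and Chen et al. (2026a) restart a deterministic recursion from empirical data at the recovery time. We borrow their division into phases, but obtain one process for the whole trajectory.

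*Ideas used in the proof*: random initial conditions for fluid limits near an unstable point appear in population processes (Barbour et al., 2016). Proposition 1 quantifies marginal stability (Müller & Wyart, 2015) by an overlap-gap argument in the spirit of Huang & Sellke (2025). Appendix D combines the disorder-averaged path density of Ben Arous & Guionnet (1997) with a tensorization argument like that of Gozlan (2009).

## 2 SETUP

Let $x$ be uniform on $\{\pm1\}^n$, $W$ a GOE matrix with off-diagonal variance $1/n$, and $\zeta\sim\mathcal N(0,I_n)$, all independent. Fix $\beta>1$, $\lambda>0$ and $\alpha\in(0,1)$. With $A=(\beta/n)xx^\top+W$ and $f(h)=\tanh(\lambda h)$, the iteration is

$$v_{t+1}=(1-\alpha)v_t+\alpha f(Av_t),\qquad v_0=\epsilon_nx+\sigma(\zeta).\tag{1}$$

Here $\epsilon_n\in[-1,1]$ is deterministic. The function $\sigma$ is odd and Lipschitz, with $0<\mathbb E\sigma(Z)^2\le1$ for standard Gaussian $Z$. The seed is *blind* if $\epsilon_n=0$.

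Conjugating by $\operatorname{diag}(x)$ preserves the law of $(W,\zeta)$. We therefore take $x=\mathbf 1$ and write $u_t$ for the gauged iterate. Put $\langle y,z\rangle=y^\top z/n$, $|y|^2=\langle y,y\rangle$, $m_t=\langle\mathbf 1,u_t\rangle$, $g_t=Wu_t$ and $h_t=Au_t$. The *null run* $\bar u_t$ is (1) with $A$ replaced by $W$ and $\epsilon_n$ by $0$.

**The effective process.** Under $\mathbb E^\epsilon$, let $V_0=\epsilon+\sigma(Z)$, $m_t^\epsilon=\mathbb E^\epsilon V_t$, and

$$\mathcal G_t=G_t+\sum_{s<t}\mathsf R_{ts}V_s,\qquad H_t=\beta m_t^\epsilon+\mathcal G_t,\qquad V_{t+1}=(1-\alpha)V_t+\alpha f(H_t).\tag{2}$$

The process $G$ is centered Gaussian, independent of $Z$, with covariance $\mathsf C_{ts}=\mathbb E^\epsilon V_tV_s$. The response is $\mathsf R_{ts}=\mathbb E^\epsilon[\partial V_t/\partial G_s]$, with all deterministic coefficients held fixed in the derivative. At times $0$ and $1$ this is the law in Anonymous (2026, Theorem 3).

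We write $\mathrm{PL}_2$ for the pseudo-Lipschitz functions of order two.

**Fact 1** (Fixed horizon; Celentano et al., 2020; Han, 2025, Section 2.3)**.** *Let $s$ have i.i.d. sub-Gaussian entries distributed as $S$ and be independent of $W$. Define finitely many vectors rowwise by $q_j=\Phi_j(s,Wq_0,\dots,Wq_{j-1})$, where $\Phi_j$ is smooth with bounded derivatives of every positive order. Set*

$$X_j=\Phi_j(S,Y_0,\dots,Y_{j-1}),\qquad Y_j=G_j+\sum_{i<j}\mathbb E[\partial X_j/\partial G_i]\,X_i,$$

*where $G$ is centered Gaussian, independent of $S$, and $\mathbb EG_iG_j=\mathbb EX_iX_j$. Then empirical $\mathrm{PL}_2$ averages of $(s,Wq_0,Wq_1,\dots)$ converge in probability to the corresponding expectations for $(S,Y_0,Y_1,\dots)$.*

Han conditions on $s$; the i.i.d. form follows by the law of large numbers.

**Amplification.** At $\epsilon=0$ all $m_t^\epsilon$ vanish. For that process put $\chi_t=\mathbb E^0\operatorname{sech}^2(\lambda H_t)$, $B_{t,-1}=\mathbb E^0[\partial V_t/\partial V_0]$, and $B_{ts}=\beta\mathsf R_{ts}$ for $s\ge0$. Define

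$$a_{-1}=1,\qquad a_t=\sum_{s=-1}^{t-1}B_{ts}a_s.$$

We show below that $B_{ts}\ge0$ and that $a_t=\partial_\epsilon m_t^\epsilon|_{\epsilon=0}>0$. Thus $P_{ts}=B_{ts}a_s/a_t$ defines a decreasing Markov chain, stopped at $-1$. Let $w_{ts}$ be the probability that the chain started at $t$ visits $s$.

**Regimes.** With $C_0$ a sufficiently large absolute constant, we consider:

- **(L)** Low gain: $(\beta+1/\beta)^{-1}<\lambda<1/2$.
- **(H)** High gain: $\lambda\ge1/2$, $\alpha(1+2\lambda)<2$ and $\beta\ge C_0\lambda\log(4\lambda)$.
- **(A)** Aligned seed: $\lambda\ge1/2$, $\beta\ge C_0\sqrt{\log(4\lambda)}$ and $\beta|\epsilon_n|\ge C_0$.

Since $\|A\|\to\beta+1/\beta$ (Benaych-Georges & Nadakuditi, 2011), the update contracts to zero below the lower endpoint of (L). That endpoint is therefore sharp for recovery. Regime (A) contains the Bayes gain $\lambda=\beta$ for large $\beta$.

## 3 THE LAW AT EVERY MATRIX REUSE

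**Theorem 1** (Conditional law for all time)**.** *Assume (L) or (H). The limits $w_s=\lim_tw_{ts}$ exist, and*

$$\Xi_n:=\sqrt n\sum_{s\ge0}\frac{w_s}{a_s}\langle\mathbf 1,\bar u_s\rangle\ \Rightarrow\ \mathcal N(0,\varsigma^2),\qquad\varsigma^2=\mathbb E^0\Big(\sum_{s\ge0}\frac{w_s}{a_s}V_s\Big)^2>0.$$

*Put $\hat\epsilon=\epsilon_n+\Xi_n/\sqrt n$. There is $c>0$ such that, for every $k$ and every $\psi\in\mathrm{PL}_2(\mathbb R^{2k})$, with probability tending to one,*

$$\sup_{t_1,\dots,t_k\ge0}\Big|\frac1n\sum_i\psi\big((u_{t_l,i},g_{t_l,i})_{l\le k}\big)-\mathbb E^{\hat\epsilon}\psi\big((V_{t_l},\mathcal G_{t_l})_{l\le k}\big)\Big|\le n^{-c}.\tag{3}$$

*Under (A), (3) holds with $\hat\epsilon=\epsilon_n$. For arbitrary $(\alpha,\beta,\lambda)$ it holds with $\hat\epsilon=\epsilon_n$ and the times restricted to $t_l\le c\log n$.*

*Proof sketch.* While it is small, the overlap obeys $m_t\approx\langle\mathbf 1,\bar u_t\rangle+\sum_sB_{ts}m_s$, with $m_{-1}=\epsilon_n$. The chain $P$ forgets its starting point, so $m_t\approx a_t\hat\epsilon$. By Proposition 2 the remaining finite-size errors are smaller than $a_t/\sqrt n$ by a geometric factor, up to logarithms. They are thus polynomially small when the overlap reaches constant order. A bounded number of steps later the run enters a region where it converges exponentially. Appendix E gives the proof. □

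**Corollary 1** (Time and sign of recovery)**.** *Assume (L) or (H), take a blind seed, and let $T_n=\min\{t:a_t\ge\sqrt n\}=\Theta(\log n)$. There is $c>0$ such that, for every $\varepsilon>0$, some $k$ makes the following hold with probability at least $1-\varepsilon$ for all large $n$:*

1. *$|m_t|\le\varepsilon$ for all $t\le T_n-k$;*
2. *$|\sqrt n\,m_t/a_t-\Xi_n|\le\varepsilon$ at $t=T_n-k$;*
3. *$\operatorname{sign}(\Xi_n)\,m_t\ge c$ for all $t\ge T_n+k$.*

*Under (L), $T_n\sim\log n/(2\log\theta_*)$, where $\theta_*=1-\alpha+\alpha\lambda(\beta+1/\beta)$.*

At $t=T_n-k$ the ratio $a_t/\sqrt n$ is bounded below, so by part 2 even $|m_t|$ has fluctuations of constant order. No deterministic law, even one allowed a global sign, can replace $\mathbb E^{\hat\epsilon}$ in (3).

## 4 WHY THE SIGNAL OUTGROWS THE BULK

The spike acts only through coordinates where $f'$ is not small. At high gain we must show that such coordinates do not disappear as the iteration slows down. Put $Q_t(z)=\mathbb E^\epsilon[f(H_t)-f(H_t-z)]$.

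**Proposition 1** (Unsaturated coordinates persist)**.** *There is an absolute $c_1>0$ and, for each $\lambda\ge1/2$, an $\eta>0$ with the following property. If $|\epsilon|\le3/2$, $|m_t^\epsilon|\le1/8$ and $\|f(H_t)-V_t\|_2\le\eta$, then*

$$Q_t(1)\ge c_1,\qquad Q_t(z)\ge\frac{c_1z}{\lambda\log(4\lambda)}\quad(0<z\le1).$$

*Proof sketch.* Two runs with correlated disorder can be placed at any small distance from each other. Both are approximate fixed points of nearly the same map. This is impossible unless enough fields lie near zero (Appendix A). □

Let $\bar D_t=\operatorname{diag}f'(W\bar u_t)$. For a diagonal matrix, $|D|$ denotes the norm of its diagonal.

**Proposition 2** (Signal dominance)**.** *Assume (L) or (H). There are $\gamma\in(0,1)$ and $\delta,C>0$ such that $a_s\le C\gamma^{t-s}a_t$ for $s\le t$, and such that for each fixed $T$ the following holds with probability tending to one. For all diagonal $0\preceq D_j\preceq\lambda I$ with $|D_j-\bar D_j|\le\delta$,*

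$$\Pi_{ts}:=(1-\alpha+\alpha D_{t-1}W)\cdots(1-\alpha+\alpha D_sW)\quad\text{satisfies}\quad\|\Pi_{ts}\|\le C\gamma^{t-s}\frac{a_t}{a_s},\qquad0\le s\le t\le T.$$

*The constants do not depend on $T$.*

*Proof sketch.* In one step the signal gains a factor of at least $1-\alpha+\alpha\lambda\beta\chi_t$. In a norm adapted to sparse vectors, a perturbation gains at most $1-\alpha+C\alpha\lambda\sqrt{\chi_t\log(e/\chi_t)}$. Proposition 1 makes the first factor larger under (H). Under (L) the products are bounded (Appendix C). □

## 5 THE SPECTRAL LAW AT EVERY UPDATE

With $r_t=u_t-m_t\mathbf 1$, define the unsigned and signed residual measures by $\int\varphi\,d\nu_t=\langle r_t,\varphi(W)r_t\rangle$ and $\int\varphi\,d\omega_t=\langle\mathbf 1,\varphi(W)r_t\rangle$. Let $\mathsf U_0=1$, $\mathsf U_1=\mu$ and $\mathsf U_{k+1}=\mu\mathsf U_k-\mathsf U_{k-1}$. These polynomials are orthonormal for the semicircle law $\rho_{\rm sc}$. From the kernels of (2), set

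$$\omega_t^\epsilon=\sum_{k=1}^t(\mathsf R^km^\epsilon)_t\,\mathsf U_k\,\rho_{\rm sc},\qquad\nu_t^\epsilon=\Big\{\sum_{i,j=0}^t\big(\mathsf R^i\mathsf C(\mathsf R^\top)^j\big)_{tt}\mathsf U_{i+j}-(m_t^\epsilon)^2\Big\}\rho_{\rm sc}-2m_t^\epsilon\omega_t^\epsilon.$$

**Theorem 2** (Spectral law)**.** *In each case of Theorem 1, over the same range of times and for every continuous $\varphi$,*

$$\sup_t\Big(\Big|\int\varphi\,d(\nu_t-\nu_t^{\hat\epsilon})\Big|+\Big|\int\varphi\,d(\omega_t-\omega_t^{\hat\epsilon})\Big|\Big)\to0\quad\text{in probability}.$$

*For polynomial $\varphi$ the supremum is at most $n^{-c}$ with probability tending to one.*

At $t=1$ the formulas reduce to Proposition 2 of Anonymous (2026). At later times they include the cross terms omitted by the unsigned transport studied there.

## 6 DISCUSSION

In regimes (L) and (H), one Gaussian variable determines the macroscopic trajectory of a blind run, including its sign and delay. The results concern GOE noise and seeds of the form (1), so PCA seeds are not covered. We have not computed $C_0$ or optimized $c$. For blind seeds the gain stops a logarithmic factor below the Bayes value, and we do not know whether recovery takes $O(\log n)$ steps at $\lambda=\beta$. At the parameters simulated by Anonymous (2026), our theorems apply only up to time $c\log n$.

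---

**Conventions.** Constants $c,C$ may change between lines. They depend on $(\alpha,\beta,\lambda,\sigma)$ unless called absolute, and never on time, dimension or the bias $|\epsilon|\le3/2$. "W.h.p." means with probability tending to one. We write $|z|_p$ for the normalized $\ell^p$ norm and $\|\cdot\|$ for the operator norm.

Choose $\delta_0\in(0,1)$ so that $\lambda(2+\delta_0)<1$ under (L), and $\alpha(1+\lambda(2+\delta_0))<2$ under (L) and (H). The event $\mathcal E_0=\{\|W\|\le2+\delta_0,\ |\sigma(\zeta)|\le3/2\}$ has probability at least $1-Ce^{-cn}$. On it, $|u_t|\le3$ for all $t$.

An *input* is a sequence $y=(y_{-1},y_0,\dots)$ in $[-3,3]$. The *driven run* $u_t(y)$ has seed $\sigma(\zeta)+y_{-1}\mathbf 1$ and field $h_t=Wu_t+\beta y_t\mathbf 1$. Its overlap $M_t(y)$ depends only on the entries $y_s$ with $s<t$, and by Fact 1 it has a limit $\mathcal M_t(y)$. On $\mathcal E_0$, perturbing the seed and each field by at most $\varepsilon$ changes $u_t$ by at most $C^{t+1}\varepsilon$. We call this the *crude bound*.

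The actual run is $u_t(m)$ with $m=(\epsilon_n,m_0,m_1,\dots)$. Likewise $m_t^\epsilon=\mathcal M_t(m^\epsilon)$ with $m_{-1}^\epsilon=\epsilon$. Induction with the crude bound shows that, for fixed bias and horizon, (1) converges to (2).

## A POSITIVITY, DESCENT AND PROPOSITION 1

### A.1 POSITIVITY

The derivatives $r_{ts}=\partial V_t/\partial G_s$ satisfy $r_{ss}=0$ and

$$r_{t+1,s}=(1-\alpha)r_{ts}+\alpha f'(H_t)\Big(1_{s=t}+\sum_{s<j<t}\mathsf R_{tj}r_{js}\Big).\tag{4}$$

By induction $r_{ts}\ge0$ and $\mathsf R_{ts}\ge0$. In the same way $\partial V_t/\partial V_0\ge0$.

Let $\epsilon\ge0$, and write $\check X$ for a variable $X$ evaluated at $(-Z,-G)$. Let $\tilde D_t\in[0,\lambda]$ be the secant slope of $f$ between $-\check H_t$ and $H_t$. The even part $V_t^e=(V_t+\check V_t)/2$ has mean $m_t^\epsilon$ and satisfies

$$V_0^e=\epsilon,\qquad V_{t+1}^e=(1-\alpha)V_t^e+\alpha\tilde D_t\Big(\beta m_t^\epsilon+\sum_{s<t}\mathsf R_{ts}V_s^e\Big).$$

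Hence $V_t^e\ge0$, $m_t^\epsilon\ge0$ and $H_t+\check H_t\ge2\beta m_t^\epsilon$. Let $\tilde r$ solve (4) with $\tilde D_t$ in place of $f'(H_t)$. Since $f$ is odd and increasing,

$$m_{t+1}^\epsilon\ge(1-\alpha)m_t^\epsilon+\frac\alpha2Q_t(2\beta m_t^\epsilon),\qquad m_t^\epsilon\ge\beta\sum_{0\le s<t}\mathbb E[\tilde r_{ts}]\,m_s^\epsilon.\tag{5}$$

Negative $\epsilon$ gives the mirror image. At $\epsilon=0$, the variable $\partial V_t/\partial V_0+\beta\sum_{s\ge0}r_{ts}a_s\ge0$ has mean $a_t$. It obeys the recursion for $V_t^e$ with $(f'(H_t),a_t)$ in place of $(\tilde D_t,m_t^\epsilon)$. Therefore $a_0=1$ and

$$a_{t+1}\ge(1-\alpha+\alpha\beta\lambda\chi_t)\,a_t.\tag{6}$$

Also $\inf_t\chi_t>0$, because $\|H_t\|_2\le C$.

### A.2 DESCENT

Assume (L) or (H) and work on $\mathcal E_0$. For $z\in[-1,1]^n$ let

$$\mathcal I(z)=\frac1n\sum_i\int_0^{z_i}f^{-1},\qquad\mathcal F(z)=\mathcal I(z)-\tfrac12\langle z,Az\rangle.$$

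Put $\tilde u_t=u_t-(1-\alpha)^tu_0\in(-1,1)^n$, $F_t=f(h_t)$ and $d_t=F_t-\tilde u_t$, so that $\tilde u_{t+1}=\tilde u_t+\alpha d_t$. The function $\Phi_t=\mathcal I-\langle h_t,\cdot\rangle$ is $\lambda^{-1}$-strongly convex with minimizer $F_t$. Thus $\Gamma_t:=\Phi_t(\tilde u_t)-\Phi_t(F_t)\ge|d_t|^2/(2\lambda)$. For $\vartheta\in[0,1]$,

$$\mathcal F(\tilde u_t+\vartheta d_t)-\mathcal F(\tilde u_t)=\Phi_t(\tilde u_t+\vartheta d_t)-\Phi_t(\tilde u_t)-\tfrac{\vartheta^2}2\langle d_t,Ad_t\rangle+O((1-\alpha)^t).$$

At $\vartheta=\alpha$, strong convexity bounds the $\Phi_t$-difference by $-\alpha\Gamma_t-\alpha(1-\alpha)|d_t|^2/(2\lambda)$. Moreover $A\succeq-(2+\delta_0)I$. The choice of $\delta_0$ then gives the first inequality below, and $\vartheta=1$ gives the second:

$$\mathcal F(\tilde u_{t+1})\le\mathcal F(\tilde u_t)-c\Gamma_t+C(1-\alpha)^t,\qquad\mathcal F(\tilde u_t)-\mathcal F(F_t)\le C\Gamma_t+C(1-\alpha)^t.\tag{7}$$

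The function $\mathcal F$ is bounded. Summing over any finite horizon and letting $n\to\infty$ gives

$$\sum_{t\ge0}\|f(H_t)-V_t\|_2^2\le C.\tag{8}$$

### A.3 A NORM FOR SPARSE VECTORS

For $p\in(0,1]$ let $\|z\|_{(p)}=\max\{|z|,|z|_1/\sqrt p\}$. Let $\|\cdot\|_{(p)}^*$ be its dual under $\langle\cdot,\cdot\rangle$, and put $\phi(p)=\sqrt{p\log(e/p)}$.

**Lemma 1.** *(a) If $D$ is diagonal, $0\preceq D\preceq I$ and $\operatorname{tr}D\le pn$, then $\|Dz\|_{(p)}\le\|z\|_{(p)}^*$.*

*(b) There is an absolute $C$ such that, for fixed $p$ and w.h.p., a standard Gaussian vector $g$ has $\|g\|_{(p)}^*\le C\phi(p)$, and $\|Wz\|_{(p)}^*\le C\phi(p)\|z\|_{(p)}$ for all $z$.*

*Proof.* Cauchy–Schwarz gives $\|D^{1/2}z\|_{(p)}\le|z|$, and duality gives $|D^{1/2}z|\le\|z\|_{(p)}^*$. This proves (a).

For (b), use $\|g\|_{(p)}^*\le|g1_{|g|>k}|+k\sqrt p$ with $k^2=4\log(e/p)$. This bounds $\|g\|_{(p)}^*$ by $C\phi(p)$ in expectation and w.h.p. Write $W=(Y+Y^\top)/\sqrt{2n}$ with $Y$ standard Gaussian. Chevet's inequality (Vershynin, 2018, Section 8.7) states that $\mathbb E\sup_{y,z\in S}y^\top Yz\le C\,\mathbb E\sup_{y\in S}g^\top y$ for $S$ in the Euclidean unit ball. Apply it to $S=\{z/\sqrt n:\|z\|_{(p)}\le1\}$ and use Gaussian concentration. □

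### A.4 PROOF OF PROPOSITION 1

All constants here are absolute. It suffices to prove

$$Q_t(z)\ge cz^2/\log(e/z)\qquad\text{for }z_0:=1/(2\lambda)\le z\le1.\tag{9}$$

Indeed $|f''|\le2\lambda f'$, so $Q_t(z)/z\ge e^{-1}Q_t(z_0)/z_0$ for $z\le z_0$.

Take $\eta\le1/24$, so that $|\mathbb Ef(H_t)|\le1/6$. If $\operatorname{Var}f(H_t)\le1/16$, then $|f(H_t)|\le1/2$ with probability at least $1/2$. This gives $Q_t(z)\ge Q_t(z_0)\ge c$. Assume from now on that $\operatorname{Var}f(H_t)>1/16$.

*Step 1: two runs at a prescribed distance.* Let $(W'',\zeta'')$ be an independent copy of $(W,\zeta)$. For $\vartheta\in[0,\pi/2]$ put $(W',\zeta')=\cos\vartheta\,(W,\zeta)+\sin\vartheta\,(W'',\zeta'')$. Drive both systems by $m^\epsilon$, and let $u,h,u',h'$ be their states and fields at time $t$. Set $\Delta=f(h)-f(h')$.

The Hermite expansion gives $\mathbb E\Delta_i^2\ge2(1-\cos\vartheta)\operatorname{Var}f(h_i)$. By exchangeability and Fact 1, $\operatorname{Var}f(h_i)\to\operatorname{Var}f(H_t)$. Since $|\Delta|^2\le2|\Delta|_1$, we get $\mathbb E|\Delta|_1\ge(1-\cos\vartheta)/16$ for large $n$.

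Fix $p\le1/16$. By continuity there is $\vartheta=\vartheta_n$ with $\mathbb E|\Delta|_1=p$, and then $\vartheta\le C\sqrt p$. On a set of probability tending to one, $|\Delta|_1$ is $O(n^{-1/2})$-Lipschitz in the underlying standard Gaussians, because $t$ is fixed. It is also bounded. Hence $|\Delta|_1\to p$ in probability, and $\|\Delta\|_{(p)}\le2\sqrt p$ w.h.p.

*Step 2: an upper bound.* We have

$$h-h'=W'(u-u')+(1-\cos\vartheta)Wu-\sin\vartheta\,W''u,$$

and $|u-u'-\Delta|\le3\eta$ w.h.p. Since $W''$ is independent of $u$, the vector $W''u$ is $|u|$ times a standard Gaussian vector, up to an error of norm $o_P(1)$. Lemma 1(b) therefore gives, w.h.p.,

$$\langle\Delta,h-h'\rangle\le Cp\,\phi(p)+C\eta.$$

*Step 3: a lower bound.* Put $q(h)=f(h)-f(h-z)$. Considering $|h_i-h_i'|\le z$ and $|h_i-h_i'|>z$ separately gives

$$|\Delta_i|\le q(h_i)+q(h_i')+\Delta_i(h_i-h_i')/z.$$

Average over $i$ and let $n\to\infty$. Then $p\le2Q_t(z)+C(p\phi(p)+\eta)/z$. Choose $p=cz^2/\log(e/z)$ with $c$ so small that $C\phi(p)\le z/4$. Choose $\eta$ so that $C\eta\le pz/4$ for all $z\ge z_0$. We obtain $Q_t(z)\ge p/4$, which is (9). □

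## B GROWTH AND FINAL CONVERGENCE

We say that the run *settles at time $t$* if $|u_{s+1}-u_s|\le Ce^{-c(s-t)}$ and $|m_s|\ge c$ for all $s\ge t$.

**Lemma 2** (Settling)**.** *(a) Under (L), for each $\varrho>0$ there are $\eta$ and $t_0$ such that, on $\mathcal E_0$, the run settles at every $t\ge t_0$ with $|u_t|\ge\varrho/2$ and $|F_t-u_t|\le2\eta$. The constants may depend on $\varrho$.*

*(b) There is an absolute $b_0$ such that, under (H) or (A) and w.h.p., the run settles at every $t$ with $\beta|m_t|\ge b_0$.*

*Proof of (a). Step 1: a gradient inequality.* Write $\nabla\mathcal F(z)=f^{-1}(z)-Az$. We claim that, for $z\in(-1,1)^n$,

$$\langle\mathbf 1,z\rangle^2\,(\mathcal F(z)-\min\mathcal F)\le C|\nabla\mathcal F(z)|^2.\tag{10}$$

We have $\mathcal F(z)=\min_b\mathcal L(z,b)$, where

$$\mathcal L(z,b)=\mathcal I(z)-\tfrac12\langle z,Wz\rangle-b\langle\mathbf 1,z\rangle+b^2/(2\beta).$$

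Under (L), $\mathcal L$ is uniformly strongly convex in $z$. Let $z_b$ be its minimizer, $\ell(b)=\mathcal L(z_b,b)$ and $\mathfrak m(b)=\langle\mathbf 1,z_b\rangle$. Then $\ell$ is even, $\ell'(b)=b/\beta-\mathfrak m(b)$, and $\min_{[0,\beta]}\ell=\min\mathcal F$.

For $0<b\le\beta$ put $K=\operatorname{diag}(f^{-1}(z_b)/z_b)-W\succeq cI$, so that $z_b=bK^{-1}\mathbf 1$. Since $h/f(h)\le1/\lambda+|h|$,

$$\mathfrak m/b=\langle\mathbf 1,K^{-1}\mathbf 1\rangle\ge\langle\mathbf 1,K\mathbf 1\rangle^{-1}\ge c.$$

The power series of $f^{-1}$ shows that the Hessian of $\mathcal L(\cdot,b)$ at $z_b$ dominates $K+E$, with $E=\frac2{3\lambda}\operatorname{diag}(z_b^2)$. Implicit differentiation gives $\mathfrak m'\le\langle\mathbf 1,(K+E)^{-1}\mathbf 1\rangle$. The Woodbury identity gives $K^{-1}-(K+E)^{-1}\succeq cK^{-1}EK^{-1}$. Hence

$$\mathfrak m/b-\mathfrak m'\ge c|z_b|_4^4/b^2\ge c\,\mathfrak m^4/b^2\ge cb^2.$$

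Thus $(\mathfrak m/b)'\le-cb$, which says that $\ell$ is uniformly strongly convex as a function of $b^2\in[0,\beta^2]$. It follows that $\ell(b)-\min\mathcal F\le C\ell'(b)^2/b^2$.

Given $z$, take $b=\beta\langle\mathbf 1,z\rangle$, so that $\nabla_z\mathcal L(z,b)=\nabla\mathcal F(z)$. Strong convexity gives $\mathcal F(z)-\ell(b)\le C|\nabla\mathcal F(z)|^2$ and $|\ell'(b)|=|\langle\mathbf 1,z-z_b\rangle|\le C|\nabla\mathcal F(z)|$. This proves (10).

*Step 2: the overlap stays away from zero.* The same power series gives

$$\mathcal F(z)\le\tfrac12\langle z,\nabla\mathcal F(z)\rangle-|z|^4/(12\lambda).$$

Now $\nabla\mathcal F(F_t)=A(u_t-F_t)$, and $\mathcal F$ has a dimension-free modulus of continuity on the cube. For small $\eta$ and large $t_0$ we therefore have $\mathcal F(\tilde u_t)\le-2c$. By (7), $\mathcal F(\tilde u_s)\le-c$ for all $s\ge t$. Since $\mathcal F(z)\ge-\beta\langle\mathbf 1,z\rangle^2/2$, we get $|\langle\mathbf 1,\tilde u_s\rangle|\ge2c'$ for some $c'>0$. After enlarging $t_0$, $|m_s|\ge c'$.

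*Step 3: the rate.* Put $\mathcal D_s=\mathcal F(\tilde u_s)-\min\mathcal F$. If $|d_s|\le c'$, then (10) at $F_s$ and the second part of (7) give $\mathcal D_s\le C\Gamma_s+C(1-\alpha)^s$. If $|d_s|>c'$, the same holds because $\Gamma_s\ge c$. The first part of (7) now gives $\mathcal D_{s+1}\le(1-c)\mathcal D_s+C(1-\alpha)^s$. Thus $\mathcal D_s$, $\Gamma_s$ and $|d_s|$ decay exponentially.

*Proof of (b).* By symmetry take $m_t>0$. If $\beta m_s\ge b_0$, the fraction of coordinates with $h_{s,i}<b_0/2$ is at most $4|g_s|^2/b_0^2\le324/b_0^2$. For large $b_0$ this gives $\langle\mathbf 1,F_s\rangle\ge3/4$. For large $C_0$, the bound $\beta m_s\ge b_0$ therefore persists, and $m_s\ge1/2$ after boundedly many steps.

From then on write $g_s=W\mathbf 1+W(u_s-\mathbf 1)$. W.h.p. at most a fraction $2e^{-\beta^2/128}$ of the entries of $W\mathbf 1$ exceed $\beta/8$ in absolute value. The fraction with $h_{s,i}<\beta/4$ is thus at most $2e^{-\beta^2/128}+576|u_s-\mathbf 1|^2/\beta^2$. Consequently

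$$|F_s-\mathbf 1|\le\kappa+48|u_s-\mathbf 1|/\beta,\qquad\kappa=3e^{-\beta^2/256}+2e^{-\lambda\beta/2}.$$

For $\beta\ge96$ this gives $|F_s-\mathbf 1|\le3\kappa$ after boundedly many further steps.

Since $f'\le2\lambda(1-f)$, the secant slopes of $f$ between $h_s$ and $h_{s+1}$ then have average at most $\lambda p$, with $p=12\kappa$. Lemma 1 gives

$$\|u_{s+2}-u_{s+1}\|_{(p)}\le\{1-\alpha+\alpha\lambda(C\phi(p)+\beta p)\}\,\|u_{s+1}-u_s\|_{(p)}.$$

For large $C_0$ the factor is at most $1-\alpha/2$. □

**Lemma 3** (Growth)**.** *Assume (L) or (H). There is $\theta>1$ with $a_t\ge c\theta^{t-s}a_s$ for $s\le t$. Under (L), any $\theta\in(1,\theta_*)$ is allowed.*

*For each $\epsilon\in(0,3/2]$ there is a time $\tau(\epsilon)$ at which (2) meets the hypotheses of Lemma 2 with a factor of two to spare. For every $s\ge0$,*

$$\tau(\epsilon)\le s+C+C\log(3/m_s^\epsilon).\tag{11}$$

*Proof.* Since $m_t^\epsilon\le3$, for (11) it suffices to show that $m_t^\epsilon\ge c\theta^{t-s}m_s^\epsilon$ whenever $s\le t\le\tau$. By (5), $m_{t+1}^\epsilon\ge(1-\alpha)m_t^\epsilon$ at all times, so boundedly many exceptional steps cost only a constant.

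*Under (H).* Let $\tau$ be the first time with $m_t^\epsilon\ge m_*:=\min\{1/8,c_1/4\}$. For large $C_0$, $\beta m_*\ge2b_0$. By (8), Proposition 1 applies at all but boundedly many $t<\tau$. At those times $Q_t(2\beta m_t^\epsilon)\ge4m_t^\epsilon$, so (5) gives $m_{t+1}^\epsilon\ge(1+\alpha)m_t^\epsilon$.

At $\epsilon=0$, letting $z\to0$ in Proposition 1 gives

$$\chi_t\ge\frac{c_1}{\lambda^2\log(4\lambda)}\quad\text{for all large }t.\tag{12}$$

Then $\beta\lambda\chi_t\ge2$, and (6) gives $a_{t+1}\ge(1+\alpha)a_t$.

*Under (L).* Define $\bar R_1=\alpha\lambda$ and $\bar R_{k+1}=(1-\alpha)\bar R_k+\alpha\lambda\sum_{j=1}^{k-1}\bar R_j\bar R_{k-j}$. This is (4) with $f'$ replaced by $\lambda$. Fix $\theta\in(1,\theta_*)$. If $S=\sum_k\bar R_k\theta^{-k}$ is finite, then $\theta=1-\alpha+\alpha\lambda(S+1/S)$, which forces $S>1/\beta$. Whether or not $S$ is finite, some $K$ therefore has $\beta\sum_{k\le K}\bar R_k\theta^{-k}>1$.

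Suppose $\|V_j\|_2<\varrho$ for $t-K\le j<t$. Then $\|H_j\|_2\le(2+\beta)\varrho$. As $\varrho\to0$, the bounded variables $f'(H_j)$ and $\tilde D_j$ tend to $\lambda$ in probability, uniformly in $t$ and $\epsilon$. Induction on the lag in (4) gives $\mathsf R_{t,t-k}\to\bar R_k$ and $\mathbb E\tilde r_{t,t-k}\to\bar R_k$ for $k\le K$. For a small fixed $\varrho$, (5) then shows that $z_t=\theta^{-t}m_t^\epsilon$ satisfies

$$z_t\ge\min_{1\le k\le K}z_{t-k}.\tag{13}$$

Take $\eta,t_0$ from Lemma 2(a). Let $\tau$ be the first $t\ge t_0$ with $\|V_t\|_2\ge\varrho$ and $\|f(H_t)-V_t\|_2\le\eta$. By (8), inequality (13) holds at all but boundedly many $t\le\tau$. The minimum of the last $K$ values of $z$ can decrease only at the exceptional times, and then by a bounded factor. Hence $z_t\ge cz_s$.

At $\epsilon=0$ we have $\|V_t\|_2\le(1-\alpha+2\alpha\lambda)^t\to0$. The same argument applies to $a_t\ge\beta\sum_{s\ge0}\mathsf R_{ts}a_s$. □

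## C PROPOSITION 2 AND THE LINEARIZATION

Assume (L) or (H) throughout this appendix.

### C.1 PROOF OF PROPOSITION 2

Lemma 3 gives $a_s\le C\gamma^{t-s}a_t$ for any $\gamma\ge1/\theta$. Under (L), $\|\Pi_{ts}\|\le1$ on $\mathcal E_0$, which finishes that case.

Under (H), put $p_t=\min\{1,2\chi_t\}$ and $\delta=\lambda\inf_t\chi_t/2$. By Fact 1, w.h.p. every allowed $D_t$ with $t\le T$ has trace at most $\lambda p_tn$. By Lemma 1, the factor $1-\alpha+\alpha D_tW$ has norm at most

$$L_t=(1-\alpha+C\alpha\lambda\phi(p_t))\max\{1,\sqrt{p_t/p_{t+1}}\}$$

from $\|\cdot\|_{(p_t)}$ to $\|\cdot\|_{(p_{t+1})}$, with $C$ absolute.

By (8), $\|H_{t+1}-H_t\|_2\le2\|V_{t+1}-V_t\|_2\to0$, so $p_t/p_{t+1}\to1$. By (12) and (H), for large $t$ we have $C\phi(p_t)\le\beta\chi_t/2$ and $\beta\lambda\chi_t\ge2$. Comparing with (6),

$$\limsup_{t\to\infty}L_t\,a_t/a_{t+1}\le1/(1+\alpha).$$

Multiply these bounds. The norms $\|\cdot\|_{(p_t)}$ are uniformly equivalent to $|\cdot|$ because $\inf_tp_t>0$. □

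### C.2 FORCED RUNS

For a sequence of vectors $e=(e_{-1},e_0,\dots)$, let $u^e$ be the run with seed $\sigma(\zeta)+e_{-1}$ and field $h_t^e=Wu_t^e+\beta e_t$. For vector or scalar sequences put

$$[e]_t=\sum_{s=-1}^t\gamma^{t-s}\frac{a_t}{a_s}|e_s|.$$

After decreasing $\delta$, the following holds on the event of Proposition 2 intersected with $\mathcal E_0$:

$$[e]_j,[e']_j\le\delta\ \text{ for all }j<t\quad\Longrightarrow\quad|u_t^e-u_t^{e'}|+|h_t^e-h_t^{e'}|\le C[e-e']_t.\tag{14}$$

To see this, let $D_j$ be the diagonal matrix of secant slopes between the two fields. Then

$$u_t^e-u_t^{e'}=\Pi_{t0}(e_{-1}-e_{-1}')+\alpha\beta\sum_{0\le s<t}\Pi_{t,s+1}D_s(e_s-e_s'),$$

and $|D_j-\bar D_j|\le C(|h_j^e-h_j^0|+|h_j^{e'}-h_j^0|)$. Induction on $t$, first with $e'=0$, shows that Proposition 2 applies to these $D_j$. Finally use $a_{s+1}\ge(1-\alpha)a_s$.

### C.3 THE NONLINEAR REMAINDER

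Let $\bar\Pi$ be the product with $D_j=\bar D_j$. Set $\hat B_{t,-1}=\langle\mathbf 1,\bar\Pi_{t0}\mathbf 1\rangle$ and $\hat B_{ts}=\alpha\beta\langle\mathbf 1,\bar\Pi_{t,s+1}\bar D_s\mathbf 1\rangle$ for $0\le s<t$. Put $\mathcal N_t(y)=\mathcal M_t(y)-\sum_sB_{ts}y_s$ and $|y|_\infty=\max_{s<t}|y_s|$.

**Lemma 4.** *(a) There are nonnegative random variables $X_t$ with $\mathbb EX_t\le C^{t+1}$ such that, on $\mathcal E_0$ and for all inputs,*

$$\Big|M_t(y)-M_t(0)-\sum_s\hat B_{ts}y_s\Big|\le X_t|y|_\infty^{3/2}.$$

*Moreover $|\mathcal N_t(y)|\le C^{t+1}|y|_\infty^{3/2}$.*

*(b) $B_{ts}\le C\gamma^{t-s}a_t/a_s$ and $a_{t+1}\le Ca_t$.*

*(c) Fix $\gamma_1\in(\gamma,1)$. If $[y]_j,[y']_j\le\kappa\le\delta$ for all $j<t$, then*

$$|\mathcal N_t(y)-\mathcal N_t(y')|\le C\sqrt\kappa\sum_{s<t}\gamma_1^{t-s}\frac{a_t}{a_s}|y_s-y_s'|.$$

*Proof.* Define $J_{jj}=\beta I$, $J_{j,-1}=W\bar\Pi_{j0}$, and $J_{js}=\alpha\beta W\bar\Pi_{j,s+1}\bar D_s$ for $0\le s<j$. Then $J_{js}\mathbf 1=\partial h_j/\partial y_s$ at $y=0$. Subtract the linearized recursion from the secant recursion for $u(y)-u(y')$. This gives

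$$M_t(y)-M_t(y')-\sum_s\hat B_{ts}(y_s-y_s')=\alpha\sum_{0\le j<t}\ \sum_{s\le j}(y_s-y_s')\big\langle\mathbf 1,\Pi_{t,j+1}(D_j-\bar D_j)J_{js}\mathbf 1\big\rangle.\tag{15}$$

By Hölder's inequality and $|D_j-\bar D_j|_4^2\le\lambda|D_j-\bar D_j|$, each inner product is at most

$$C\,\|\Pi_{t,j+1}\|\,|D_j-\bar D_j|^{1/2}\,\|J_{js}\|\,X_{js},\qquad X_{js}=|J_{js}\mathbf 1|_4/\|J_{js}\|,\tag{16}$$

in absolute value, with $0/0=0$.

For a diagonal sign matrix $S$, the map $(W,\zeta)\mapsto(SWS,S\zeta)$ preserves the law, fixes $\bar D_j$, and sends $J_{js}$ to $SJ_{js}S$. For uniform independent signs, $\mathbb E_S|JS\mathbf 1|_4^4\le3\|J\|^4$. Hence $\mathbb EX_{js}\le2$. The crude bound and (15) now give the first part of (a).

Next, $\partial_s\mathcal M_t(0)=B_{ts}$. Indeed, each effective variable is a smooth function of $(\sigma(Z),G,y,\mathsf R)$ with polynomially bounded derivatives. The Gaussian interpolation formula, which allows singular covariances, shows inductively that $\mathsf C$, $\mathsf R$ and $\mathcal M_t$ are continuously differentiable in $y$. The two kernels are even in $y$, so their derivatives vanish at $0$. Only the explicit dependence on $y$ remains, and it gives $B_{ts}$. In particular $a_t=\partial_\epsilon m_t^\epsilon|_{\epsilon=0}$.

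Apply the first part of (a) to an input with one small nonzero entry. Letting $n\to\infty$ and then sending that entry to zero shows that $\hat B_{ts}\to B_{ts}$ in probability.

The left side of (15) therefore converges to $\mathcal N_t(y)-\mathcal N_t(y')$. A nonnegative combination of the $X_{js}$ is at most twice its mean with probability at least $1/2$, which suffices to bound this deterministic limit. The crude bound gives the rest of (a). For (c), Proposition 2 and (14) bound (16) by $C\sqrt\kappa\,\gamma^{t-s}(a_t/a_s)X_{js}$; sum over $j$.

Proposition 2 gives the first part of (b). Bounding the last factor of $\bar\Pi$ by a constant gives instead $B_{t+1,s}\le C\gamma^{t-s}a_t/a_s$ for $s\le t$. Summing against $a_s$ gives $a_{t+1}\le Ca_t$. □

By (b), $a_t\le C^t$. Hence there is $c_2\in(0,1)$ with

$$\gamma^ta_t\le a_t^{1-c_2}.\tag{17}$$

### C.4 THE WEIGHTS AND THE VARIABLE $\Xi_n$

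**Lemma 5.** *For some $\gamma_1\in(\gamma,1)$, $|w_{ts}-w_s|\le C\gamma_1^{t-s}$, and $w_s\ge c$. Moreover $\Xi_n\Rightarrow\mathcal N(0,\varsigma^2)$ with $\varsigma>0$.*

*Proof.* Lemma 4(b) gives $P_{ts}\le C\gamma^{t-s}$. Since $B_{0,-1}=1$ and $B_{t,t-1}=\alpha\beta\lambda\chi_{t-1}$ for $t\ge1$, it also gives $P_{t,t-1}\ge c$.

Each site is visited at most once. When the chain first reaches a site at or below $j$, it therefore undershoots by more than $k$ with probability at most $\sum_{i>j}\sum_{l<j-k}P_{il}\le C\gamma^k$. Choose $k$ so that this is at most $1/2$, apply it with $j=s+k$, and then take unit steps. This gives $w_{ts}\ge c$ for all $t\ge s$.

Couple chains from $t$ and $t'\ge t$ by running the higher one until it is at or below the other. Each round produces a meeting with conditional probability at least $c$, and each undershoot has a uniform exponential tail. The distance from $t$ to the meeting point thus has an exponential tail. Hence $|w_{ts}-w_{t's}|\le C\gamma_1^{t-s}$.

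Let $Y=\sum_sw_s\bar u_s/a_s$. Its law is invariant under coordinate sign changes, so $\Xi_n$ has the law of $n^{-1/2}\sum_iS_iY_i$ with independent uniform signs. The series has a geometric tail. By Fact 1, the empirical law of $Y$ converges in 2-Wasserstein distance to the law of $\sum_sw_sV_s/a_s$. The Lindeberg theorem, applied conditionally on $Y$, gives the Gaussian limit.

Finally, $V_s$ is nondecreasing in the centered variable $V_0$, which is independent of $G$. Thus $\mathbb E^0V_0V_s\ge0$, and $\mathbb E^0[V_0\sum_sw_sV_s/a_s]\ge w_0\mathbb E^0V_0^2>0$. □

We will use one identity, which follows from the Markov property. If $y_t=\xi_t+\sum_sB_{ts}y_s$ for $t\ge0$, then

$$\frac{y_t}{a_t}=y_{-1}+\sum_{s=0}^tw_{ts}\frac{\xi_s}{a_s}.\tag{18}$$

## D FINITE-SIZE ERRORS OF THE DRIVEN RUN

An *observable* is $\Psi=n^{-1}\sum_i\psi(z_i^1,\dots,z_i^k)$, where $\psi\in\mathrm{PL}_2$ and each $z^l$ is $W^{j_l}u_{t_l}$ or $W^{j_l}\mathbf 1$. We fix $\psi$, $k$ and the powers $j_l$, and leave the times free. Write $\Psi(y)$ for its value on a driven run and $\Psi_\infty(y)$ for its limit from Fact 1.

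**Lemma 6.** *Let $T=O(\log n)$. W.h.p. the following bounds hold simultaneously for all $t\le T$ and all times $t_l\le t$.*

*(a) For arbitrary parameters and all inputs, $|\Psi(y)-\Psi_\infty(y)|\le\Lambda_t\log^3n/\sqrt n$ with $\Lambda_t=C^{t+1}$.*

*(b) Assume (L) or (H), and let $T_1\le T$ be deterministic with $\max_{j\le T_1}a_j\le\sqrt n$. For all inputs with $\max_{j\le T_1}[y]_j\le\delta/2$, the same bound holds with $\Lambda_t=\gamma^{t\wedge T_1}a_{t\wedge T_1}C^{(t-T_1)_+}$.*

*The base $C$ does not depend on the observable.*

*Proof.* Fix the input and the times first. Constants other than the base of $\Lambda_t$ may depend on the observable and on the bound for $T/\log n$. We show that a deviation in dimension $n$ can be reproduced in an arbitrarily large dimension, where Fact 1 applies.

*Step 1: smoothing.* Computing $\Psi(y)$ takes $d=O(\log n)$ products $Wq_j$. Replace each by $z_j=Wq_j+\eta\xi_j$, with independent standard Gaussian vectors $\xi_j$ and $\eta=n^{-K}$. For a large constant $K$, the resulting value $\Psi^\eta$ is within $1/n$ of $\Psi(y)$ outside an event of probability $Ce^{-cn}$.

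Let $Q$ and $Z$ have columns $q_j$ and $z_j$, and let $\mathsf K=(Q,Z)^\top(Q,Z)/n$. Outside the same event, $\|\mathsf K\|\le n$. Both $\mathsf K$ and $\Psi^\eta$ are row averages of fixed functions of $(\zeta,Z)$.

*Step 2: the path density.* Given $(W,\zeta)$, the density of $Z$ is $\prod_j\varphi_\eta(z_j-Wq_j)$, where $\varphi_\eta$ is the $\mathcal N(0,\eta^2I)$ density. At a fixed point $(\zeta,Z)$ the $q_j$ do not involve $W$. Averaging over $W$ therefore gives the density $p_n(Z\mid\zeta)$ at $Z$ of a centered Gaussian matrix with covariance operator

$$\Sigma(X)=X(Q^\top Q/n+\eta^2I)+QX^\top Q/n.$$

The second term has rank at most $d^2$. Both $\Sigma$ and the first term have spectrum in $[\eta^2,2\|\mathsf K\|+\eta^2]$. For $\|\mathsf K\|\le n$, it follows that

$$\log\det\Sigma=n\log\det(Q^\top Q/n+\eta^2I)+O(\log^3n).$$

The Gaussian quadratic form is the least squared norm of standard Gaussian coordinates producing $Z$. It equals

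$$n\min_{Y=Y^\top}\Big\{\tfrac12\|Y\|_F^2+\eta^{-2}\|(Z-YQ)/\sqrt n\|_F^2\Big\}.$$

One may compress $Y$ to the column span of $(Q,Z)$. The minimum thus depends only on $\mathsf K$, and can be computed with $\mathsf K^{1/2}$ in place of $(Q,Z)/\sqrt n$. The minimizer has norm at most $n^C$, and $\|\mathsf K^{1/2}-\mathsf K'^{1/2}\|\le\|\mathsf K-\mathsf K'\|^{1/2}$.

Keep $\eta$, $d$ and the rowwise functions fixed, and repeat the calculation in any dimension $N$. On $\|\mathsf K\|\le n$ we obtain

$$-\log p_N(Z\mid\zeta)=N\mathcal J(\mathsf K)+O(\log^3n),\qquad|\mathcal J(\mathsf K)-\mathcal J(\mathsf K')|\le n^C\|\mathsf K-\mathsf K'\|^{1/2},\tag{19}$$

where neither $\mathcal J$ nor the error bound depends on $N$.

*Step 3: replication.* Partition $\{\mathsf K\succeq0:\|\mathsf K\|\le n\}$ into $e^{O(\log^3n)}$ convex cells on each of which $\mathcal J$ varies by at most $1/n$. Suppose a number $\psi_0$ satisfies

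$$\mathbb P_n(\Psi^\eta\ge\psi_0,\ \|\mathsf K\|\le n)\ge e^{-\log^3n}.$$

Some cell then carries probability at least $e^{-C\log^3n}$ of this event. Let $N$ be a multiple of $n$, and stack $N/n$ arrays $(\zeta,Z)$ from that part of the event. The stacked array has $\Psi^\eta\ge\psi_0$, and its Gram matrix lies in the same cell. By (19), its density is at least $e^{-C(N/n)\log^3n}$ times the product of the block densities. Hence

$$\mathbb P_N(\Psi^\eta\ge\psi_0)\ge e^{-C(N/n)\log^3n}.$$

*Step 4: comparison with a typical instance.* Put $\varepsilon=C\log^{3/2}n/\sqrt n$. By Gaussian isoperimetry, with probability at least $3/4$ an instance $(W,\zeta,\xi)$ of size $N$ lies within distance $C\sqrt{(N/n)\log^3n}$, in standard Gaussian coordinates, of an instance with $\Psi^\eta\ge\psi_0$. For the two instances,

$$\|W-W'\|,\ |\zeta-\zeta'|,\ |\xi_j-\xi_j'|\le\varepsilon.$$

Let $N\to\infty$ with $n$ fixed. We may require the unprimed instance to satisfy $\mathcal E_0$, $|\xi_j|\le2$ and $|\Psi(y)-\Psi_\infty(y)|\le1/n$. In case (b) we may also require (14).

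The smoothed primed run is a forced run $u^e$ of the unprimed instance, with $|e_s-y_s\mathbf 1|\le C\varepsilon$. In case (a), use the crude bound. In case (b), $1/a_s\le C\gamma^s$ and (17) give

$$[e-y\mathbf 1]_j\le C\varepsilon(j+2)\gamma^ja_j\le\delta/2\qquad(j\le T_1).$$

Use (14) up to $T_1$ and the crude bound afterwards. Since $c\le\Lambda_j\le C\Lambda_t$ for $j\le t$, both cases give

$$\psi_0\le\Psi_\infty(y)+C\Lambda_t\log^{5/2}n/\sqrt n.$$

Apply the argument also to $-\psi$. A larger deviation then has probability at most $3e^{-\log^3n}$.

*Step 5: uniformity.* By the crude bound, $\Psi$ and $\Psi_\infty$ are $n^C$-Lipschitz in the input. The allowed inputs contain a sufficiently fine net of size $e^{O(\log^2n)}$. Take a union bound over this net and the times. □

**Lemma 7** (Early times)**.** *Under (L) or (H) there is $\kappa_0>0$ such that, w.h.p., for all $t\le\kappa_0\log n$ and all inputs,*

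$$|M_t(y)-M_t(0)-\mathcal M_t(y)|\le n^{-1/10}|y|_\infty.$$

*Proof.* For small $\kappa_0$, w.h.p. the factors $C^{t+1}\log^3n$ and $X_t$ are at most $n^{1/200}$ throughout this range. Since $\mathcal M_t(0)=0$, Lemma 6(a) proves the claim when $|y|_\infty\ge n^{-1/4}$. Apply Lemmas 4(a) and 6(a) to the input whose only nonzero entry is $y_s=n^{-1/4}$. They give $|\hat B_{ts}-B_{ts}|\le4n^{1/200-1/8}$. This and Lemma 4(a) prove the claim when $|y|_\infty\le n^{-1/4}$. □

## E PROOFS OF THE MAIN RESULTS

### E.1 THEOREM 1

We prove (3) for every observable of Appendix D. Assume (L) or (H) first. Lemma 5 gives the statements about $w_s$ and $\Xi_n$.

Let $\hat m=m^{\hat\epsilon}$ and $\rho=|\epsilon_n|+n^{-1/2}$. For a large constant $L$, work on the event

$$|\hat\epsilon|\ge\rho/L,\qquad\sum_{s\ge0}a_s^{-1/2}|M_s(0)|\le L/\sqrt n.\tag{20}$$

The limit superior of its failure probability tends to zero as $L\to\infty$. For the first condition this follows from the nondegenerate Gaussian limit of $\Xi_n$. For the second, sign invariance gives $n\,\mathbb EM_s(0)^2=\mathbb E|\bar u_s|^2\le2$.

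Constants $C_L$ below may depend on $L$. Exponents $c$ do not, so it suffices to prove (3) w.h.p. on (20). Choose a small $\delta_L>0$. Suppose for now that $\rho\le\delta_L$, and let $T_1=O(\log n)$ be the largest $t$ with $\rho\max_{s\le t}a_s\le\delta_L$.

*Step 1: linear growth.* We show by induction that $|m_t|,|\hat m_t|\le L'\rho a_t$ for $-1\le t\le T_1$, with $L'=CL$. Assume this before time $t$, and set the later entries of both inputs to zero. Their brackets at $j\le T_1$ are at most $CL'\rho a_j\le\delta/2$, so Lemmas 4(c) and 6(b) apply.

For $0\le s\le t$ write

$$m_s=M_s(0)+\sum_{j<s}B_{sj}m_j+\mathcal N_s(m)+e_s.$$

For $s\le\kappa_0\log n$, Lemma 7 gives $|e_s|\le C_Ln^{-1/10}\rho a_s$. For larger $s$, Lemma 6(b) at the inputs $m$ and $0$ gives $|e_s|\le2\gamma^sa_s\log^3n/\sqrt n$. Thus $\sum_{s\le t}|e_s|/a_s\le\rho n^{-c}$.

Lemma 4(c) gives $\sum_{s\le t}|\mathcal N_s(m)|/a_s\le C_L\rho\sqrt{\rho a_t}$, and the same for $\hat m$. Lemma 5 and (20) give

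$$\Big|\sum_{s\le t}w_{ts}\frac{M_s(0)}{a_s}-\frac{\Xi_n}{\sqrt n}\Big|\le\frac{CL\gamma_1^{t/2}}{\sqrt n}.$$

Substituting in (18),

$$\Big|\frac{m_t}{a_t}-\hat\epsilon\Big|\le\frac{CL\gamma_1^{t/2}}{\sqrt n}+\rho n^{-c}+C_L\rho\sqrt{\rho a_t},\qquad\Big|\frac{\hat m_t}{a_t}-\hat\epsilon\Big|\le C_L\rho\sqrt{\rho a_t}.\tag{21}$$

Take $\delta_L$ so small that $C_L\sqrt{\delta_L}\le1/(2L)$. The induction closes. Since $a_{T_1+1}\le Ca_{T_1}$, we also obtain

$$|\hat m_{T_1}|\ge\rho a_{T_1}/(2L)\ge c\delta_L/L.\tag{22}$$

*Step 2: the two overlap sequences agree.* Put $z_t=|m_t-\hat m_t|/(\rho a_t)$ and $\upsilon=1/(\rho\sqrt n)\le1$. Subtract the two instances of (18), and use Lemma 4(c) for the difference of the remainders. This gives

$$z_t\le CL\upsilon\gamma_1^{t/2}+n^{-c}+C\sqrt{L'\delta_L}\sum_{s\le t}\gamma^{(T_1-s)/2}\sum_{j<s}\gamma_1^{s-j}z_j.$$

Let $z_*$ be the largest positive excess of $z_t$ over the first term, for $-1\le t\le T_1$. For small $\delta_L$,

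$$z_*\le n^{-c}+z_*/2+C_L\upsilon(T_1+1)\gamma_1^{T_1/2}.$$

Now $C^{T_1+1}\ge a_{T_1+1}>\delta_L/\rho$. The last term is therefore at most $C_L\upsilon\rho^c\le C_Ln^{-c/2}$ for some $c\in(0,1)$. After decreasing $c$, we have $z_*\le n^{-c}$. Since $\rho a_t\le C\gamma^{T_1-t}$, it follows that

$$[m-\hat m]_t\le C\rho a_t\big(z_*+L\upsilon\gamma_1^{t/2}\big)\le n^{-c}\qquad(t\le T_1).\tag{23}$$

*Step 3: the nonlinear phase.* Freeze $m$ and $\hat m$ as inputs of an independent system of size $N$. Let $\Delta_t$ be the limit in probability of $|u_t(m)-u_t(\hat m)|$ as $N\to\infty$, which exists by Fact 1. By (14) and (23), $\Delta_t\le Cn^{-c}$ for $t\le T_1$. For $T_1\le t\le T_1+\log n$, Lemma 6(b) and (17) give

$$|m_t-\hat m_t|\le|M_t(m)-\mathcal M_t(m)|+\Delta_t\le n^{-c}C^{t-T_1}+\Delta_t,\qquad\Delta_{t+1}\le C(\Delta_t+|m_t-\hat m_t|).$$

Set $T_2=T_1+\lfloor c'\log n\rfloor$ with $c'>0$ small. Then $\Delta_t\le n^{-c}$ up to $T_2$, for a smaller $c$. Applying Lemma 6(b) once more,

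$$|\Psi(m)-\Psi_\infty(\hat m)|\le n^{-c}\quad\text{whenever all times are at most }T_2.\tag{24}$$

If $\rho>\delta_L$, put $T_1=0$ and skip Steps 1–2. In that case $\Delta_0=|\Xi_n|/\sqrt n$ and $|\hat m_0|\ge\delta_L/L$. Step 3 then applies with Lemma 6(a).

*Step 4: all later times.* By (11) and (22), $\tau=\tau(|\hat\epsilon|)\le T_1+C_L$. Apply (24) to $m_\tau$, $|u_\tau|^2$ and $|u_{\tau+1}-u_\tau|^2$. The actual run meets the hypotheses of Lemma 2, so it settles at $\tau$.

By Fact 1, the run of size $N$ with bias $\hat\epsilon$ also settles at $\tau$, w.h.p. as $N\to\infty$. Replacing each $t_l$ by $t_l\wedge T_2$ therefore changes both $\Psi(m)$ and $\Psi_\infty(\hat m)$ by $O(e^{-c(T_2-\tau)})$. This is polynomially small, and (3) follows from (24).

*The remaining cases.* For arbitrary parameters, take $\hat\epsilon=\epsilon_n$ and $T_1=0$. Step 3 with Lemma 6(a) gives (3) up to time $c\log n$. Under (A), both runs settle at time $0$ w.h.p. by Lemma 2(b), so Step 4 removes the time restriction. □

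### E.2 COROLLARY 1

Lemmas 3 and 4(b) give $c\theta^t\le a_t\le C^t$, so $T_n=\Theta(\log n)$. Here $\rho=n^{-1/2}$ and $T_1\le T_n$. For $t\le T_n-k$ we have $\rho a_t\le C\gamma^k$. Choose $L$ large and then $k$ large. Parts 1 and 2 follow from (21).

The run settles by time $T_n+C_L$, so afterwards $|m_t|\ge c$. By (3) its sign is that of $\hat m_t$, which by Appendix A.1 is the sign of $\Xi_n$. This proves part 3.

The update has Lipschitz constant at most $1-\alpha+\alpha\lambda\|A\|\to\theta_*$. Hence $|m_t^\epsilon|\le\theta_*^t|\epsilon|$ and $a_t\le\theta_*^t$. Under (L), Lemma 3 gives the matching exponential lower rate. □

### E.3 THEOREM 2

Fix $\epsilon$ and a horizon. Define

$$z_t^0=u_t,\qquad z_t^1=Wu_t-\sum_s\mathsf R_{ts}u_s,\qquad z_t^{j+1}=Wz_t^j-z_t^{j-1}\quad(j\ge1).$$

The three-term recurrence gives, by induction on $k$, the exact identity

$$\mathsf U_k(W)u_t=\sum_{j=0}^k\sum_s(\mathsf R^{k-j})_{ts}\,z_s^j.\tag{25}$$

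Append the products $Wz_t^j$ to the driven run, in increasing order of $j$, and apply Fact 1. The limit variable $X_t^1$ of $z_t^1$ is $G_t$. Inductively, the response term of $Wz_t^j$ is exactly $X_t^{j-1}$. Thus $X_t^{j+1}$ is the centered Gaussian attached to $z_t^j$, and $\mathbb EX_t^{j+1}G_l=\mathbb EX_t^jV_l$. Stein's identity gives

$$\mathbb EX_t^{j+1}V_s=\sum_l\mathsf R_{sl}\,\mathbb EX_t^jV_l,\qquad\text{so}\qquad\mathbb EX_t^jV_s=\big(\mathsf C(\mathsf R^\top)^j\big)_{ts}.$$

By (25),

$$\langle u_t,\mathsf U_k(W)u_t\rangle\to\sum_{i+j=k}\big(\mathsf R^i\mathsf C(\mathsf R^\top)^j\big)_{tt},\qquad\langle\mathbf 1,\mathsf U_k(W)u_t\rangle\to(\mathsf R^km^\epsilon)_t.$$

The same calculation for the vector $\mathbf 1$ gives $\langle\mathbf 1,\mathsf U_k(W)\mathbf 1\rangle\to1_{k=0}$. Expand $r_t=u_t-m_t\mathbf 1$, and use orthonormality and the strict lower triangularity of $\mathsf R$. The limiting moments of $\nu_t$ and $\omega_t$ are then those of $\nu_t^\epsilon$ and $\omega_t^\epsilon$.

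These inner products are observables, so Appendix E.1 gives the uniform bound for polynomial $\varphi$. On $\mathcal E_0$, the measures $\nu_t$ and $\omega_t$ are supported in $[-3,3]$ and have total variation at most $9$. The same holds for their limits. Uniform polynomial approximation extends the result to continuous $\varphi$. □
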